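\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}{\rm ar}\,}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\Large\bfseries Minimax Estimation of Local Degree Distributions via Local Averaging with Random Walk Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inhomogeneous network every vertex has its own degree distribution, from which only one draw is observed.
Serra and Mandjes estimate this distribution by averaging the degrees of nearby vertices, and give an oracle inequality in the random connection model.
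Their inequality does not show that averaging improves the order of the error.
We prove an oracle inequality that does, for a local average whose weights are generated by random walks, and we show that the resulting rate is minimax.
If the latent density on $\mathbb R^d$ is locally $\beta$-H\"older, the connection function has range $r$, and $\Delta=nr^d\ge(\log n)^{d+4}$, then the minimax relative mean squared error for the local connection probability is of order
$\min\{\Delta^{-1},n^{-2\beta/(2\beta+d)}\}+r^2/\Delta$.
This holds for all $\beta>0$ and $d\ge1$, with the features and the connection function unknown.
We also obtain the minimax rate for the degree distribution in total variation, a data-driven estimator that is optimal up to a logarithmic factor, and a sharper, assumption-free form of the original inequality.
\end{abstract}

{\bf Keywords:} adaptive estimation, graph Laplacian, local degree distribution, minimax rate, oracle inequality, random connection model.

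\section{Introduction}\label{sec:intro}

Many networks are dense in some regions and sparse in others, so that a single degree distribution describes them poorly.
A more informative object is the \emph{local degree distribution}, the law of the degree of one given vertex, called the \emph{origin}.
That degree is observed once. Any further information has to come from other vertices, and the question is how much they can supply.

Serra and Mandjes~\cite{SM} study this question in the random connection model (RCM); cf.~\cite{Penrose}.
Vertices carry latent features, and the probability of an edge depends on the distance between the features.
The degree of the origin is then binomial, with a success probability $p(x)$ called the \emph{local connection probability}.
They estimate $p(x)$ by a weighted average of the degrees in a graph ball, and their main theorem is an oracle inequality for the mean squared error (MSE).
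Their simulations show a gain over the empirical estimator, which uses only the degree of the origin.
The inequality, started from the empirical estimator, is never of smaller order than the MSE of that estimator.

We keep the principle of averaging degrees but change the weights.
Ours are signed combinations of the distributions of random walks that start at the origin and pass through disjoint blocks of vertices.
They are found by solving a bounded number of linear systems in the graph Laplacian, and no features are estimated.

Our first result is an oracle inequality for this estimator.
Let the features have a positive $\beta$-H\"older density near $x\in\mathbb R^d$, and let the connection function have range $r$, so that degrees are of order $\Delta=nr^d$.
If the walks travel a distance of order $h$ and $\Delta\ge(\log n)^{d+4}$, then the relative MSE is at most a constant times
\[
h^{2\beta}+\frac1{nh^d}+\frac{r^2}{\Delta}.
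\]
The first two terms are those of a kernel estimator that sees the features.
The third is the cost of not knowing exactly where the origin is.
For example, if $d=\beta=2$ and $\Delta=(\log n)^6$, then the relative MSE drops from order $(\log n)^{-6}$ for the empirical estimator to order $n^{-2/3}$.

Our second result is a matching lower bound.
It determines the minimax rate, up to constants, both for $p(x)$ and for the degree distribution in total variation.
In addition, we choose the amount of smoothing from the data at a logarithmic cost, and we sharpen the inequality of~\cite{SM} for their own estimator in an arbitrary RCM.

We know of no earlier minimax result for this problem.
Consistent recovery of a latent density from unweighted neighbourhood graphs is studied in~\cite{HSJ}.
The closest results on rates concern regression with independent label noise.
Gjorgjevski et al.~\cite{GKBC} treat H\"older exponents up to one. They reach the classical rate when $r$ is comparable to the optimal bandwidth, and in certain other regimes by estimating distances.
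Rosa and Rousseau~\cite{RR}, extending~\cite{GBT}, reach it up to logarithms for every $\beta$ by Laplacian methods, with $r$ equal to $n^{-1/(2\beta+d)}$ up to logarithms; a term like $r^2/\Delta$ appears in their upper bound.
At that radius the empirical estimator is already optimal for our problem.
We have to deal with much sparser graphs, where the walk takes polynomially many steps, and with degrees that are dependent.

The proofs borrow several ideas.
The bias correction is iterated twicing~\cite{StM}, and the selection rule is Lepski's~\cite{Lepski}.
Lipschitz estimates for graph Laplacians were obtained in~\cite{CGL}, and large-scale regularity on homogeneous Poisson clouds in~\cite{AV}; we prove the version with complex vertex weights that we need.
Bounding a variance by a Poincar\'e inequality and gradient estimates is standard in stochastic homogenisation~\cite{GO}.
Regularity of homogenised coefficients in a Bernoulli or Poisson parameter is established in~\cite{DG1,DG2}.
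We obtain regularity of the mean weights in the density by representing complex probabilities as positive measures in the plane, a device from physics~\cite{Salcedo,Weingarten}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:estimator} the estimator.
Section~\ref{sec:oracle} contains the oracle inequalities and the minimax rate, and Section~\ref{sec:choice} the data-driven procedure.
Sections~\ref{sec:conclusions} and~\ref{sec:future} give conclusions and open questions.
The proofs are collected in Appendix~\ref{apx}.

\section{A Model for Locally Smooth Networks}\label{sec:model}

Let $n\ge3$, let $X_1,\dots,X_n$ be independent with law $F$ on $\mathbb R^d$, and give the origin, vertex $0$, the fixed feature $X_0=x$.
Given the features, the edge indicators $A_{i,j}$, $i\ne j$, are independent Bernoulli variables with means $\rho(|X_i-X_j|)$, where $|\cdot|$ is the Euclidean norm.
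All results also hold in the undirected model, where $A_{j,i}=A_{i,j}$.
Only the adjacency matrix is observed. Put
\[
B_i=\sum_{j\ne i}A_{i,j},\qquad p(y)=\E\,\rho(|X_1-y|).
\]
The local degree distribution is the law ${\rm Bin}(n,p(x))$ of $B_0$.

Write $\ball(y,s)$ for the closed ball with centre $y$ and radius $s$.
Fix $\beta>0$ and $\Lambda\ge1$, and let $b=\lceil\beta\rceil-1$.
For $r\in(0,1]$, which may depend on $n$, let $\mathcal M=\mathcal M(\beta,\Lambda,r)$ be the set of pairs $(F,\rho)$ with the following properties.
\begin{itemize}
\item[(M1)] The function $\rho$ is non-increasing, $\rho(r/2)\ge1/\Lambda$, and $\rho(s)=0$ for $s>r$.
\item[(M2)] On $\ball(x,2)$ the law $F$ has a density $f$ with $f(x)\ge1/\Lambda$. There the partial derivatives of $f$ of order $0,\dots,b$ are bounded by $\Lambda$, and those of order $b$ are $(\beta-b)$-H\"older with constant $\Lambda$.
\end{itemize}
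The function $\rho$ need not be continuous, so random geometric graphs are included.
Nothing is assumed about $F$ outside $\ball(x,2)$.

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\beta,\Lambda$ and on the numbers $m$ and $a$ introduced below.
On $\mathcal M$ we have $p(x)\asymp r^d$, so the expected degree of the origin is of order
\[
\Delta:=nr^d .
\]

\section{A Random Walk Estimator for the Local Connection Probability}\label{sec:estimator}

The empirical estimator $\hat p_0=B_0/n$ has relative MSE $\{1-p(x)\}/\{np(x)\}\lesssim1/\Delta$.
With $V_k$ the set of vertices within graph distance $k$ of the origin, the estimators of~\cite{SM} are given by
\begin{equation}\label{eq:SMest}
\hat p_{k+1}=(1-\gamma_k)\hat p_k+\frac{\gamma_k}{|V_{k+1}\setminus V_k|}\sum_{i\in V_{k+1}\setminus V_k}\frac{B_i}n,
\end{equation}
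for deterministic $\gamma_k\in[0,1]$. They are defined as long as the annuli are non-empty.

Our estimator has two parameters, an order $m\in\mathbb N$ and a smoothing parameter $\tau>0$.
It uses the undirected graph $W_{ij}=W_{ji}=A_{i,j}$, $i<j$, with $W_{ii}=0$.
Let $\nu=n/(2m+2)$.
Cut consecutive disjoint blocks $I_0,\dots,I_m$ from $\{1,\dots,n\}$, with independent Poisson$(\nu)$ sizes.
If the sizes add up to more than $n$, the estimate is $0$.

The block $I_0$ is used to measure degrees:
\[
D(i)=\frac1\nu\sum_{j\in I_0}W_{ij},\qquad i\notin I_0.
\]
The other blocks produce the weights.
Let $(L_kg)(i)=\sum_{j\in I_k}W_{ij}\{g(i)-g(j)\}$ be the Laplacian of the graph induced on $I_k$.
For a function $g$ on $I_k$ and a vertex $i\notin I_k$, set
\[
T_kg(i)=\frac{\sum_{j\in I_k}W_{ij}\,\big[(I+\tau L_k)^{-d}g\big](j)}{\sum_{j\in I_k}W_{ij}},\qquad 0/0:=0.
\]
Thus $T_kg(i)$ is the mean of $g$ at the end of a random walk.
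The walk moves from $i$ to a uniformly chosen neighbour in $I_k$. It then crosses each edge of $I_k$ at rate $\tau$, for $d$ consecutive standard exponential times.
The estimator is
\begin{equation}\label{eq:est}
\bar p_\tau=\sum_{k=1}^m(-1)^{k-1}\binom mk\,(T_1T_2\cdots T_kD)(0),
\end{equation}
truncated to $[0,1]$.
Each walk makes about $\tau\Delta$ steps of length about $r$, so the bandwidth is
\[
h:=r\sqrt{\tau\Delta}.
\]

\begin{remark}
If all $T_k$ were one operator $T$, then \eqref{eq:est} would apply $I-(I-T)^m$ to the degrees.
Because the blocks are independent, the mean of $T_1\cdots T_k$ is the $k$-th power of the mean of $T_1$.
Higher-order smoothness is therefore needed only for this mean operator, and not for the random operators themselves.\hfill$\Diamond$
\end{remark}

\section{Oracle Inequalities and the Minimax Rate}\label{sec:oracle}

We first recall the benchmark.
Let $\delta_k=\hat p_k-p(x)$ and $\sigma^2=\Var\rho(|X_1-X_2|)$.
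Under a third moment condition, Theorem~1 in the arXiv version of~\cite{SM} states that, with sums over $k_0\le i\le k$,
\begin{equation}\label{eq:SM}
\begin{aligned}
\E\delta_{k+1}^2\lesssim{}& e^{-2\sum\gamma_i}\,\E\delta_{k_0}^2+\sum\gamma_i^2\\
&+\Big(\sum\gamma_i\Big)^2\Big[\frac{3+4\sigma^2\log n}{n}+\E\max_{j\in V_{k+1}}|p(X_j)-p(x)|^2\Big].
\end{aligned}
\end{equation}
For $k_0=0$ the right-hand side is at least $e^{-2}\E\delta_0^2$, whatever the weights.
This follows from the first term if $\sum\gamma_i\le1$, and from the last term otherwise.
Our main result goes below this level.

\begin{theorem}[Oracle bound]\label{thm:oracle}
Let $d\ge1$, $\beta>0$, $a>0$ and $m\ge\lceil\beta\rceil^2$.
There are constants $C_0\ge1$ and $C$ such that, if $\Delta\ge(\log n)^{d+4}$ and $C_0r\le h\le n^{-a}$, then for every $(F,\rho)\in\mathcal M$,
\begin{equation}\label{eq:oracle}
\E\Big\{\frac{\bar p_\tau}{p(x)}-1\Big\}^2\le C\Big(h^{2\beta}+\frac1{nh^d}+\frac{r^2}{\Delta}\Big).
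\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{apx:aux}--\ref{apx:oracle} of the Appendix.
\end{proof}

The best bandwidth in \eqref{eq:oracle} is $h_*=n^{-1/(2\beta+d)}$.
If $h_*<C_0r$, one uses $\hat p_0$ instead.
The resulting rate is
\[
\psi_n:=\min\Big\{\frac1\Delta,\;n^{-2\beta/(2\beta+d)}\Big\}+\frac{r^2}\Delta ,
\]
and no estimator has a better one.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\Lambda$ be sufficiently large in terms of $d$ and $\beta$, and let $\Delta\ge(\log n)^{d+4}$. Then
\begin{align}
\inf_{\hat p}\sup_{\mathcal M}\E\Big\{\frac{\hat p}{p(x)}-1\Big\}^2&\asymp\psi_n,\label{eq:mm1}\\
\inf_{\hat\mu}\sup_{\mathcal M}\E\,d_{\rm TV}^2\big(\hat\mu,{\rm Bin}(n,p(x))\big)&\asymp\Delta\psi_n=\min\big\{1,\Delta n^{-2\beta/(2\beta+d)}\big\}+r^2.\label{eq:mm2}
\end{align}
The infima are over all, possibly randomised, estimators based on the adjacency matrix.
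The lower bounds need only $\Delta\ge1$, and they hold for a single, known connection function.
\end{theorem}
\begin{proof}
See Section~\ref{apx:minimax}.
\end{proof}

Under the degree condition, \eqref{eq:mm2} shows that the local degree distribution can be estimated consistently, uniformly over $\mathcal M$, if and only if $\Delta=o(n^{2\beta/(2\beta+d)})$.
The term $r^2/\Delta$ arises because, for a smooth connection function, moving the origin by a small multiple of $r/\sqrt\Delta$ barely changes the law of the graph.
At polylogarithmic degrees this term determines the polynomial order of $\psi_n$ when $\beta(d-2)>d$. Further smoothness then does not help.

\begin{remark}\label{rem:degree}
The degree condition is necessary up to the power of the logarithm.
We show in Section~\ref{apx:minimax} that the left-hand side of \eqref{eq:mm1} is always at least $ce^{-C\Delta}$.
Hence \eqref{eq:mm1} fails when $1\le\Delta\le c'\log n$ with $c'$ small.\hfill$\Diamond$
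\end{remark}

Theorem~\ref{thm:oracle} uses new weights and assumes (M1) and (M2).
The bound \eqref{eq:SM} can also be improved on its own terms.
For a probability vector $\omega$ on $\{0,\dots,n\}$, put $\hat p_\omega=\sum_i\omega_iB_i/n$ and $p_\omega=\sum_i\omega_ip(X_i)$.

\begin{proposition}[Arbitrary models and weights]\label{prop:general}
For arbitrary $F$ and $\rho$ there is a random variable $\xi\ge0$ with $\E e^\xi\le3$ such that, simultaneously for all probability vectors $\omega$,
\begin{equation}\label{eq:general}
(\hat p_\omega-p_\omega)^2\lesssim\frac{\hat p_\omega+p_\omega+1/n}{n}\Big[\xi+\log\big\{(n+1)\|\omega\|_2^2\big\}\Big].
\end{equation}
In particular, with $\Gamma=1-\prod_{i=k_0}^k(1-\gamma_i)$, the estimator \eqref{eq:SMest} satisfies
\begin{equation}\label{eq:SMbetter}
\begin{aligned}
\E\delta_{k+1}^2\lesssim{}&(1-\Gamma)^2\,\E\delta_{k_0}^2+\min\Big\{\sum\gamma_i^2,\;\frac{\Gamma^2\log n}n\Big\}\\
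&+\Gamma^2\,\E\max_{j\in V_{k+1}}|p(X_j)-p(x)|^2 .
\end{aligned}
\end{equation}
The constants are universal, and expectations are taken over the event that the estimator is defined.
\end{proposition}
\begin{proof}
See Section~\ref{apx:general}.
\end{proof}

Since $1-\Gamma\le e^{-\sum\gamma_i}$ and $\Gamma\le\sum\gamma_i$, the bound \eqref{eq:SMbetter} implies \eqref{eq:SM}.
It needs no moment condition, and its stochastic term is at most $n^{-1}\log n$, whereas $\sum\gamma_i^2$ can be of order one.
The bound \eqref{eq:general} also covers random weights, which \eqref{eq:SM} excludes.

\section{Choice of the Smoothing Parameter $\tau$}\label{sec:choice}

The optimal $\tau$ depends on $\beta$ and $r$.
The following rule uses only the graph, $d$ and $m$.
Let $J$ be the smallest odd integer above $\log n$, and take $J$ disjoint groups of $\lfloor n/J\rfloor$ vertices from $\{1,\dots,n\}$.
Each group, together with the origin, induces an independent RCM.
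For $\tau>0$ let $\tilde p_\tau$ be the median of the $J$ estimates \eqref{eq:est} computed from these graphs, and let $\tilde p_0=\hat p_0$. Put
\[
t_\tau=\frac{\tau B_0}{J},\qquad
s_\tau^2=(\log n)^{3/2}\,\frac{B_0}{n^2}\Big\{(1+t_\tau)^{-d/2}+\hat p_0^{\,2/d}\Big\}.
\]
The grid consists of $0$ and all $\tau\in2^{\mathbb Z}$ with $(\log n)^{1/d}\le t_\tau\le n^2$.
Let $\hat\tau$ be the largest grid point $\tau$ such that $|\tilde p_\tau-\tilde p_{\tau'}|\le2s_{\tau'}$ for all grid points $\tau'\le\tau$.

\begin{theorem}[Adaptation]\label{thm:adapt}
If $\lceil\beta\rceil^2\le m$ and $\Delta\ge(\log n)^{d+6}$, then
\[
\sup_{\mathcal M}\E\Big\{\frac{\tilde p_{\hat\tau}}{p(x)}-1\Big\}^2\lesssim(\log n)^2\,\psi_n .
\]
\end{theorem}
\begin{proof}
See Section~\ref{apx:adapt}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined how much the rest of a locally smooth network says about the degree distribution of one vertex.
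When the degrees are of order $n^{2\beta/(2\beta+d)}$ or more, the degree of the origin alone gives the optimal rate.
Below this threshold, and down to polylogarithmic degrees, a local weighted average of degrees does better and is minimax.
Its MSE is that of a density estimator with observed features, plus an unavoidable term $r^2/\Delta$.

\section{Future Work}\label{sec:future}

The exponent $d+4$ in the degree condition is not optimised, and we do not know whether $\Delta\ge C\log n$ suffices.
Nor do we claim that the factor $(\log n)^2$ in Theorem~\ref{thm:adapt} is optimal.
Connection functions with unbounded support, or with $\rho(0)\to0$, are covered only by Proposition~\ref{prop:general}.
Finally, the lower bound $r^2/\Delta$ uses a smooth $\rho$. For an indicator function the origin can be located more precisely, and the rate over that subclass may be faster.

\appendix
\section{Proofs}\label{apx}

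A quantity is \emph{negligible} if it is $O(n^{-k})$ for every fixed $k$, uniformly over the models considered.
We take $x=0$.
In the proofs of Theorems~\ref{thm:oracle} and~\ref{thm:adapt} we may assume that $n$ is large, and we may discard events of negligible probability, because the estimates lie in $[0,1]$ and $p(0)\gtrsim1/n$.

\subsection{An auxiliary model on a torus}\label{apx:aux}

In Sections~\ref{apx:aux}--\ref{apx:block} the assumptions of Theorem~\ref{thm:oracle} hold, and lengths are measured in units of $r$. Put
\[
K(y)=\rho(r|y|),\quad \bar K=\int K,\quad \kappa=K/\bar K,\quad N=\nu f(0)r^d,\quad t=\tau N\bar K .
\]
Then $\bar K\asymp1$, $N\asymp\Delta$ and $t\asymp(h/r)^2$.
We have $t\le n^2$, and $t$ exceeds any prescribed constant if $C_0$ is large.
Define $\eps$ by $1/\eps=4d\lceil(\log n)^{1+1/(2d+4)}\rceil$, so that
\begin{equation}\label{eq:eps}
\eps\log n\to0,\qquad N\eps^{d+2}\gtrsim(\log n)^{3/2}.
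\end{equation}

Let $\kappa_j$ be the $j$-fold convolution power of $\kappa$.
By (M1), $\kappa$ is a mixture of indicators of balls, so $\|\nabla\kappa\|_1\lesssim1$; here $\|\cdot\|_1$ also denotes the total variation of a measure.
Hence $\kappa_2$ is $C$-Lipschitz. It is supported in $\ball(0,2)$, and $\kappa_2\ge c$ on $\ball(0,1/2)$. Moreover,
\begin{equation}\label{eq:conv}
\|\nabla\kappa_j\|_1\lesssim j^{-1/2},\qquad j\ge1.
\end{equation}
Indeed, $\kappa$ dominates $c\kappa'$ for a fixed smooth density $\kappa'$ with finite Fisher information.
The Fisher information of the $l$-fold convolution of $\kappa'$ is $O(1/l)$, so its gradient has $L^1$ norm $O(l^{-1/2})$.
Expanding $j-1$ factors of $\kappa_j$ as mixtures gives $\|\nabla\kappa_j\|_1\lesssim\E\{1+{\rm Bin}(j-1,c)\}^{-1/2}$, and \eqref{eq:conv} follows.

Let $\mathbb T=(\mathbb R/n\mathbb Z)^d$, tiled by cubes of side $\eps$. Kernels are periodised, which preserves \eqref{eq:conv}.
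Place on $\mathbb T$ a \emph{probe} vertex $0$ at the point $0$, a Poisson process of \emph{ordinary} vertices with intensity $(1-\eps)N$, and an independent Poisson process of \emph{optional} vertices with intensity $2\eps N$.
Join each pair independently with probability $K(X_i-X_j)$, and write $W$ for the adjacency matrix.

Vertex weights $\zeta_i\in\mathbb C$ are \emph{admissible} if the probe has weight $0$, optional vertices have $|\zeta_i|\le3$, and all ordinary vertices have weight $1$, except that one of them may have weight $0$.
Put $P_{ij}=\zeta_jW_{ij}/(N\bar K)$.
Let $\good$ be the event that every cube $Q$ contains at most $3N\eps^{d+1}$ optional vertices and that, for all admissible $\zeta$, all $Q$ and all vertices $i\ne j$,
\begin{equation}\label{eq:good}
\begin{gathered}
\Big|\frac1N\sum_{X_l\in Q}\zeta_l-\eps^d\Big|\le C\eps^{d+1},\qquad
\Big|\sum_{X_l\in Q}P_{il}-\int_Q\kappa(X_i-y)\,dy\Big|\le C\eps^{d+1},\\
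\Big|\frac1{N\bar K^2}\sum_l\zeta_lW_{il}W_{lj}-\kappa_2(X_i-X_j)\Big|\le C\eps .
\end{gathered}
\end{equation}
For a suitable $C$, the probability of $\good^{\rm c}$ is negligible.
To see this, first let $\zeta$ be the indicator of the ordinary vertices.
By the Mecke formula each count involved is Poisson, and violates its bound with probability at most $2\exp(-cN\eps^{d+2})$.
The expected number of conditions is polynomial in $n$, so \eqref{eq:eps} applies.
Passing to any admissible $\zeta$ changes the left-hand sides of \eqref{eq:good} by at most a constant times the right-hand sides.

On $\good$ every cube contains a vertex, and every unit ball contains $O(N)$ vertices.
Let $\mu=N^{-1}\sum_j\zeta_j\delta_{X_j}$, and let $\phi^*(y)$ be the essential supremum of $|\phi|$ over $\ball(y,3)$.
Replacing a Lipschitz function $\phi$ by a constant on each cube, we obtain from \eqref{eq:good} that
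\begin{align}
\Big|\int\phi\,d\mu-\int\phi\,dy\Big|&\lesssim\eps\big(\|\phi^*\|_1+\|(\nabla\phi)^*\|_1\big),\label{eq:quad1}\\
\Big|\sum_jP_{ij}\phi(X_j)-\kappa*\phi(X_i)\Big|&\lesssim\eps\sup_{\ball(X_i,2)}\big(|\phi|+|\nabla\phi|\big).\label{eq:quad2}
\end{align}

\subsection{A gradient estimate}\label{apx:gradient}

For a function $u$ on all vertices, put
\[
(L_\zeta u)_i=\sum_j\zeta_jW_{ij}(u_i-u_j),\qquad [u]=\max_{|X_i-X_j|\le1}|u_i-u_j| .
\]
On $\good$ we have $|u_i-u_j|\lesssim(1+|X_i-X_j|)[u]$ for all $i,j$.

\begin{lemma}\label{lem:grad}
On $\good$, for every admissible $\zeta$, the inverse $R_\zeta=(I+\tau L_\zeta)^{-1}$ exists, and for all $g$,
\[
[R_\zeta g]\lesssim[g],\qquad \|R_\zeta g-g\|_\infty\lesssim\sqrt t\,[g].
\]
\end{lemma}

\begin{proof}
Suppose that $u+\tau L_\zeta u=g$, that is,
\begin{equation}\label{eq:res}
t^{-1}(u_i-g_i)+\sum_jP_{ij}(u_i-u_j)=0\quad\text{for all }i.
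\end{equation}
Put $M=[u]$, $U=\|u-g\|_\infty$ and $\eta=\eps M+U/t$.
We show that $M+U/\sqrt t\lesssim[g]$. The case $g=0$ then gives invertibility.

\emph{Step 1: interpolation.}
We have $\sum_j|P_{ij}|\lesssim1$ and $\sum_jP_{ij}=1+O(\eps)$.
Writing $u_j-u_i=(u_j-u_l)+(u_l-u_i)$ and using \eqref{eq:res} twice gives $\sum_{l,j}P_{il}P_{lj}(u_j-u_i)=O(\eta)$.
By the last bound in \eqref{eq:good},
\begin{equation}\label{eq:twostep}
\int\kappa_2(X_i-\cdot)\,(u-u_i)\,d\mu=O(\eta).
\end{equation}
Define $Sg(y)=\int\kappa_2(y-\cdot)g\,d\mu\big/\int\kappa_2(y-\cdot)\,d\mu$. The denominator is $1+O(\eps)$ by \eqref{eq:quad1}.
The operator $S$ preserves constants. Hence, for any $g$, the function $Sg$ is $C[g]$-Lipschitz, $|Sg(X_i)-g_i|\lesssim[g]$, and $\|Sg\|_\infty\lesssim\|g\|_\infty$.
With $v=Su$ we have
\begin{equation}\label{eq:interp}
u_i=v(X_i)+O(\eta),\qquad u_i=\kappa_2*v(X_i)+O(\eta).
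\end{equation}
The first relation is \eqref{eq:twostep}. For the second, replace $u-u_i$ by $v-u_i$ in \eqref{eq:twostep} and apply \eqref{eq:quad1}.

\emph{Step 2: a weak equation for $v$.}
Let $\phi$ be Lipschitz. Multiply \eqref{eq:res} by $\zeta_i\phi(X_i)/N$ and sum over $i$.
Since $\zeta_iP_{ij}$ is symmetric,
\[
\frac1t\int(u-g)\phi\,d\mu+\frac1{2N}\sum_{i,j}\zeta_iP_{ij}(u_i-u_j)\{\phi(X_i)-\phi(X_j)\}=0 .
\]
In the first term, $u_i-g_i=(v-Sg)(X_i)+O(\eta+[g])$.
The function $v-Sg=S(u-g)$ and its gradient are $O(U)$.
By \eqref{eq:quad1}, the first term therefore equals $t^{-1}\int(v-Sg)\phi\,dy$, up to an error of order
\begin{equation}\label{eq:err}
{\rm Err}(\phi):=t^{-1}(\eta+[g]+\eps U)\|\phi^*\|_1+\eta\|(\nabla\phi)^*\|_1 .
\end{equation}
In the second term, replacing $u$ by $v$ costs $O(\eta\|(\nabla\phi)^*\|_1)$.
Next apply \eqref{eq:quad2} to the sum over $j$. This replaces that sum by $G(X_i)$, where
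\[
G(y)=\int\kappa(s)\{v(y)-v(y+s)\}\{\phi(y)-\phi(y+s)\}\,ds .
\]
Since $|G(y)|+|\nabla G(y)|\lesssim M\sup_{\ball(y,1)}|\nabla\phi|$, we can then apply \eqref{eq:quad1} to the sum over $i$.
These two replacements cost $O(\eps M\|(\nabla\phi)^*\|_1)$.
As $\frac12\int G=\int v(\phi-\kappa*\phi)$, we conclude that
\begin{equation}\label{eq:weak}
\Big|\int v\,(t^{-1}\phi+\phi-\kappa*\phi)\,dy-\frac1t\int(Sg)\phi\,dy\Big|\lesssim{\rm Err}(\phi).
\end{equation}

\emph{Step 3: test functions.}
Let $\phi_y=\sum_{j\ge0}(1+1/t)^{-j-1}\kappa_{j+2}(\cdot-y)$, which solves $t^{-1}\phi+\phi-\kappa*\phi=\kappa_2(\cdot-y)$.
The function $\phi_y/t$ is a probability density with mean distance $O(\sqrt t)$ from $y$.
For any signed measure $\lambda$ we have $\|(\kappa_2*\lambda)^*\|_1+\|(\nabla\kappa_2*\lambda)^*\|_1\lesssim\|\lambda\|_1$.
By \eqref{eq:conv}, a gradient or a difference over distance at most one, applied to $\kappa_j$, has norm $O(j^{-1/2})$.
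For $j\ge2$, applying both gives $O(1/j)$, by splitting $\kappa_j$ into two convolution factors.
Summing over $j$ yields, for $|y-y'|\le1$,
\begin{gather*}
\|\phi_y^*\|_1\lesssim t,\qquad \|(\nabla\phi_y)^*\|_1\lesssim\sqrt t,\\
\|(\phi_y-\phi_{y'})^*\|_1\lesssim\sqrt t,\qquad \|(\nabla\phi_y-\nabla\phi_{y'})^*\|_1\lesssim\log t .
\end{gather*}
The map $y\mapsto t^{-1}\int(Sg)\phi_y$ is $C[g]$-Lipschitz and equals $g_i+O(\sqrt t[g])$ at $X_i$.
Use \eqref{eq:interp} and \eqref{eq:weak}, first with $\phi=\phi_{X_i}$ and then with $\phi=\phi_{X_i}-\phi_{X_j}$, to get
\[
U\lesssim\sqrt t\,[g]+\eps U+\sqrt t\,\eta,\qquad M\lesssim[g]+\eps U/\sqrt t+\eta\log t .
\]
With $Z=M+U/\sqrt t$ we have $\eta\le(\eps+t^{-1/2})Z$, and so
\[
Z\le C[g]+C(\eps+t^{-1/2})(\log t)Z .
\]
By \eqref{eq:eps}, the coefficient of $Z$ on the right is at most $1/2$ when $C_0$ and $n$ are large.
\end{proof}

\subsection{The weights generated by one block}\label{apx:block}

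Let $\varphi:\mathbb T\to[-\eps,\eps]$ be measurable.
Declare all ordinary vertices \emph{active}, and each optional vertex independently with probability
\[
\theta_i=\frac12+\frac{\varphi(X_i)}{2\eps}.
\]
The active vertices form a Poisson process with intensity $N(1+\varphi)$.
Their indicator $\zeta$ is admissible, and inactive vertices do not affect $R_\zeta g$ at active ones.
Let $L$ and $R$ be the symmetric restrictions of $L_\zeta$ and $R_\zeta$ to the active vertices.
Let $\pi$ be the uniform distribution on the active neighbours of the probe, with $\pi=0$ if there are none.
The walk of Section~\ref{sec:estimator}, run from the probe on the active vertices, ends with law $\omega=R^d\pi$.
Put $\Phi(g)=\sum_i\omega_ig(X_i)$.

\begin{lemma}\label{lem:walk}
\begin{itemize}
\item[\rm(a)] Given the graph and the active set, on $\good$ the walk leaves $\ball(0,\lambda\sqrt t)$ with probability at most $Ce^{-c\lambda}$, for all $\lambda>0$.
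\item[\rm(b)] On $\good$ we have $\|\omega\|_2^2\lesssim N^{-1}t^{-d/2}$.
\item[\rm(c)] If $g$ is real and $1$-Lipschitz with $g(0)=0$, then $\Var\Phi(g)\lesssim\ell(t)/N$, where $\ell(t)=\int_0^t(1+s)^{-d/2}ds$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to treat one of the $d$ exponential stages, started at an active vertex $i_0$.
Let $g_i=|X_i-X_{i_0}|$ and $u=R_\zeta g$.
By Lemma~\ref{lem:grad}, $[u]\lesssim1$ and $|\tau Lu|=|u-g|\lesssim\sqrt t$.
For $V=\exp(\alpha u/\sqrt t)$ with $0<\alpha\le1$, a Taylor expansion gives
\[
\tau(LV)_i\ge V_i\big\{\alpha\tau(Lu)_i/\sqrt t-C\alpha^2\tau N/t\big\}\ge-C\alpha V_i .
\]
Fix $\alpha$ so small that $(I+\tau L)V\ge0$.
Then $e^{-s}V(Y_s)$ is a supermartingale for the chain $Y$ with generator $-\tau L$.
By optional stopping, the exit time $\varsigma$ from $\ball(X_{i_0},\lambda\sqrt t)$ satisfies $\E e^{-\varsigma}\le Ce^{-\alpha\lambda}$.
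The left-hand side is the probability of exiting before an independent standard exponential time.

(b) Let $\phi$ be a real function on the active vertices.
Two vertices within distance $1/2$ have at least $cN$ common active neighbours, and all degrees are $O(N)$.
Averaging over the common neighbours gives
\[
\sum_{|X_i-X_j|\le1/2}(\phi_i-\phi_j)^2\lesssim\phi^\top L\phi .
\]
Let $\bar\phi$ be the vector of means of $\phi$ over the cubes of side $1/(4d)$, each of which holds $\asymp N$ active vertices.
With $\nabla$ the lattice gradient, it follows that
\[
\|\phi\|_2^2\lesssim N\|\bar\phi\|_2^2+\frac{\phi^\top L\phi}N,\qquad
\|\nabla\bar\phi\|_2^2\lesssim\frac{\phi^\top L\phi}{N^2},\qquad
\|\bar\phi\|_1\lesssim\frac{\|\phi\|_1}N .
\]
Comparing $\bar\phi$ with its moving average over boxes of side $\lceil s\rceil$ gives $\|\bar\phi\|_2^2\lesssim s^2\|\nabla\bar\phi\|_2^2+s^{-d}\|\bar\phi\|_1^2$. Hence
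\[
N\|\phi\|_2^2\le C\big(s^2\phi^\top L\phi+s^{-d}\|\phi\|_1^2\big),\qquad1\le s\le\sqrt t .
\]
We now use Nash's argument~\cite{Nash}.
The function $w(z)=N\|e^{-zL/N}\pi\|_2^2$ is non-increasing, with $w(0)\le C$ and $w\le C(s^2|w'|+s^{-d})$.
Taking $s=(2C/w)^{1/d}$ shows that $w'\le-cw^{1+2/d}$ as long as $w\ge2Ct^{-d/2}$.
Thus $w(z)\lesssim(1+\min\{z,t\})^{-d/2}$. Since
\[
\pi^\top R^j\pi=\frac1N\int_0^\infty w(\tau Nz/2)\,\frac{z^{j-1}e^{-z}}{(j-1)!}\,dz ,
\]
the choice $j=2d$ proves (b). The choice $j=1$ gives
\begin{equation}\label{eq:green}
t\,\pi^\top R\pi\lesssim\ell(t)/N .
\end{equation}

(c) Let $\Phi^{(l)}$ be the value of $\Phi=\Phi(g)$ after the active vertex $l$ is deleted.
We use the Poincar\'e inequality for the RCM (cf.~\cite{LNS}),
\[
\Var\Phi\le\E\sum_l(\Phi-\Phi^{(l)})^2 .
\]
For bounded $\Phi$ it can be seen as follows.
Colour the active vertices uniformly with $k$ colours, and reveal the colour classes in turn, together with the edges among revealed vertices.
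Subtracting from $\Phi$ its value without class $j$ does not change the $j$-th martingale increment.
The second moment of this difference therefore bounds that of the increment.
Sum over $j$ and let $k\to\infty$.

As $|g|\lesssim n$, the contribution of $\good^{\rm c}$ is negligible.
On $\good$, let $L^{(l)},R^{(l)},\pi^{(l)}$ be the objects obtained by setting $\zeta_l=0$ while keeping $l$ in the index set. These weights are admissible.
Put $\phi^j=R^j\pi$ and $u^j=(R^{(l)})^{d+1-j}g$. The resolvent identity gives
\[
\Phi-\Phi^{(l)}=(\pi-\pi^{(l)})^\top u^1-\tau\sum_{j=1}^d(\phi^j)^\top(L-L^{(l)})u^j .
\]
By Lemma~\ref{lem:grad}, $[u^j]\lesssim1$ and $\|\tau L^{(l)}u^j\|_\infty\lesssim\sqrt t$.
The first term vanishes unless $l$ is a neighbour of the probe, and then it is $O(1/N)$. Its squares sum to $O(1/N)$.
For the other terms, dropping the index $j$,
\[
\phi^\top(L-L^{(l)})u=\sum_iW_{il}\phi_i(u_i-u_l)=\sum_iW_{il}(\phi_i-\phi_l)(u_i-u_l)-\phi_l(L^{(l)}u)_l .
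\]
The vector $\phi$ does not depend on $l$. By the Cauchy--Schwarz inequality,
\[
\sum_l\big\{\tau\phi^\top(L-L^{(l)})u\big\}^2\lesssim\tau^2N\,\phi^\top L\phi+t\|\phi\|_2^2\lesssim t\,\pi^\top R^{2j-1}\pi\le t\,\pi^\top R\pi .
\]
Now apply \eqref{eq:green}.
\end{proof}

The next lemma shows that the mean weights depend smoothly on the intensity. It is what allows every $\beta$ to be treated.

\begin{lemma}\label{lem:analytic}
For Lipschitz $g$ with $g(0)=0$, let $\Psi(\varphi;g)=\E[\ind_{\good}\Phi(g)]$.
Then $\Psi$ is a finite sum $\sum_{j\ge0}\Psi_j$, where $\Psi_j(\varphi;g)$ is linear in $g$ and is the diagonal of a $j$-linear form in $\varphi$. For $\|\varphi\|_\infty,\|\varphi'\|_\infty\le\eps/2$, with constants independent of $j$,
\begin{align*}
|\Psi_j(\varphi;g)|&\lesssim\sqrt t\,{\rm Lip}(g)\,(\|\varphi\|_\infty/\eps)^j,\\
|\Psi(\varphi;g)-\Psi(\varphi';g)|&\lesssim\sqrt t\,{\rm Lip}(g)\,\|\varphi-\varphi'\|_\infty/\eps .
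\end{align*}
\end{lemma}

\begin{proof}
Fix a graph in $\good$; neither its law nor $\good$ depends on $\varphi$.
Give the ordinary vertices weight one, and regard
\[
\Phi_\zeta=\frac{\sum_j\zeta_jW_{0j}(R_\zeta^dg)_j}{\sum_j\zeta_jW_{0j}}
\]
as a function of the optional weights.
By \eqref{eq:good} and Lemma~\ref{lem:grad}, it is a rational function without poles on the closed polydisc of radius $3$, and is bounded there by $C\sqrt t\,{\rm Lip}(g)$.
The conditional mean of $\Phi(g)$ is the multi-affine polynomial $\mathcal P(\theta)$ that agrees with $\Phi_\zeta$ at weights in $\{0,1\}$.

For complex $\theta$ with $|\theta|\le1$, the function $1+2\,{\rm Re}\{\theta/(z-1)\}$ is non-negative on the circle $|z|=3$.
Expanding $1/(z-1)=\sum_{k\ge1}z^{-k}$ shows that it is a probability density with respect to normalised arc length, under which $z^k$ has mean $\theta$ for every $k\ge1$.
A function $\phi$ that is holomorphic near the closed disc therefore has mean $(1-\theta)\phi(0)+\theta\phi(1)$.
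Applying this in each coordinate writes $\mathcal P(\theta)$ as an average of values of $\Phi_\zeta$.
Hence $|\mathcal P|\le C\sqrt t\,{\rm Lip}(g)$ on the unit polydisc.

Substitute $\theta_i=1/2+\varphi(X_i)/(2\eps)$ and integrate over $\good$, on which the number of vertices is bounded.
This extends $\Psi$ to a polynomial in complex $\varphi$, bounded by $C\sqrt t\,{\rm Lip}(g)$ for $\|\varphi\|_\infty\le\eps$.
Both claims are now Cauchy estimates along complex lines.
\end{proof}

\subsection{Derivation of the oracle inequality~\eqref{eq:oracle}}\label{apx:oracle}

We return to the original units. Put $H=h(\log n)^2$ and $\delta=H/\eps$.
For a polynomial $q$ let $\|q\|=\sup_{\ball(0,H)}|q|$.
All polynomials below have degree bounded in terms of $m$.
Since $h\le n^{-a}$, we have $\delta\to0$ and $H\delta^\beta\lesssim h^\beta$.

Extend the vertex sequence indefinitely, so that the blocks always exist. This changes the estimator with negligible probability.
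The features in the blocks are now independent Poisson processes with intensity $\nu F$.
We ignore the truncation to $[0,1]$, which can only reduce the error.

\emph{Step 1: one block.}
For a vertex outside $I_0\cup I_k$ with feature $z$, define $T_k^\circ g(z)$ like $T_kg$, but kill the walk when it leaves $\ball(z,H)$.
For a deterministic function $g$ of the features, let $\bar Tg(z)=\E\,T_k^\circ g(z)$.
This is a sub-Markov kernel of range $H$ that does not depend on $k$.
We claim that the following hold uniformly in $|z|\le mH$.
\begin{itemize}
\item[(P1)] $1-\bar T1(z)$ is negligible, and $\bar T(|\cdot-z|^{2\beta})(z)\lesssim h^{2\beta}$.
\item[(P2)] $\E\{T_k^\circ(D-p)(z)\}^2\lesssim r^{2d}/(nh^d)$.
\item[(P3)] If $\|q\|\lesssim H$, then $\Var T_k^\circ q(z)\lesssim1/(nh^d)+r^2/\Delta$.
\item[(P4)] If $\beta>1$, then $(\bar T-I)q(z)=\sum_{j=0}^bq_j(z)+O(\delta^\beta\|q\|)$, for polynomials $q_j$ with $\deg q_j\le\deg q-1+jb$ and $\|q_j\|\lesssim\delta^j\|q\|$. A polynomial of negative degree is zero.
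\end{itemize}

To prove these, let $\varphi_z(y)=\{f(z+y)/f(0)-1\}\ind\{|y|\le2H\}$. Then $\|\varphi_z\|_\infty\lesssim H^{\min(\beta,1)}=o(\eps)$.
After translation and scaling by $1/r$, the block inside $\ball(z,2H)$ has the law of the active graph for $\varphi_z$ inside the corresponding ball.
That ball fits in $\mathbb T$ because $H/r=o(n)$.
The killed walk depends only on this part of the graph, so we may realise its weights $\omega^\circ$ on the torus, where $0\le\omega^\circ\le\omega$.
Lemma~\ref{lem:walk}(a) gives (P1).

Given $I_k$ and the weights, $T_k^\circ D(z)$ is a compound Poisson sum over $I_0$ with mean $T_k^\circ p(z)$.
Its variance is at most
\[
\frac{Cr^d}{\nu}\sum_{i,j}\omega_i^\circ\omega_j^\circ\,\ind\{|X_i-X_j|\le2r\}.
\]
This is always bounded, and on $\good$ it is $O(r^dN\|\omega\|_2^2/\nu)$.
Lemma~\ref{lem:walk}(b) gives (P2), since $Nt^{d/2}\asymp nh^d$.

Fix a smooth $\chi$ with $\ind_{\ball(0,1)}\le\chi\le\ind_{\ball(0,2)}$, and put $g_z(y)=\chi(y/H)\{q(z+y)-q(z)\}$.
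By equivalence of norms on polynomials, $|g_z|\lesssim\|q\|$, and in torus units ${\rm Lip}(g_z)\lesssim r\|q\|/H$. Moreover,
\begin{equation}\label{eq:couple}
|T_k^\circ q(z)-q(z)-\Phi(g_z)|\lesssim\|q\|\,(1-\|\omega^\circ\|_1),
\end{equation}
and the last factor lies in $[0,1]$ and has negligible mean.
For $\|q\|\lesssim H$, Lemma~\ref{lem:walk}(c) thus bounds the variance in (P3) by $Cr^2\ell(t)/\Delta$.
This is $O(h/n)$ for $d=1$, $O(n^{-1}\log n)$ for $d=2$, and $O(r^2/\Delta)$ for $d\ge3$.
As $h\le n^{-a}$, (P3) follows.

For (P4), note that by \eqref{eq:couple}, $(\bar T-I)q(z)$ equals $\Psi(\varphi_z;g_z)$ up to a negligible multiple of $\|q\|$. The functional $\Psi$ does not depend on $z$.
Define $\tilde\varphi_z$ like $\varphi_z$, with $f$ replaced by its Taylor polynomial of degree $b$ at $0$.
Then $\|\tilde\varphi_z\|_\infty\lesssim H$ and $\|\varphi_z-\tilde\varphi_z\|_\infty\lesssim H^\beta$.
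Also $\sqrt t\,{\rm Lip}(g_z)\lesssim\|q\|$. By Lemma~\ref{lem:analytic},
\[
\Psi(\varphi_z;g_z)=\sum_{j=0}^b\Psi_j(\tilde\varphi_z;g_z)+O\big\{(H^\beta/\eps+\delta^{b+1})\|q\|\big\},
\]
and the error is $O(\delta^\beta\|q\|)$ because $1<\beta\le b+1$.
As functions of $z$, $\tilde\varphi_z$ is a polynomial of degree at most $b$, and $g_z$ is a polynomial of degree at most $\deg q-1$.
Hence $q_j(z)=\Psi_j(\tilde\varphi_z;g_z)$ has the stated degree, and Lemma~\ref{lem:analytic} bounds its norm.

\emph{Step 2: cancellation of the bias.}
Since $p(y)=r^d\int K(s)f(y+rs)\,ds$ for $|y|\le1$, assumption (M2) gives
\[
p(y)/p(0)=1+q(y)+e(y),\qquad|e(y)|\lesssim|y|^\beta,
\]
where $q$ is a polynomial with $q(0)=0$, $\deg q\le b$ and $\|q\|\lesssim H$.
If $\beta\le1$, then $q=0$.
Otherwise we iterate (P4), using that $\bar T$ is a contraction of range $H$.
For $1\le k\le m$, on $\ball(0,(m+1-k)H)$,
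\[
(\bar T-I)^kq=\sum_{j_1,\dots,j_k=0}^bq_{j_1\dots j_k}+O(H\delta^\beta).
\]
With $s=j_1+\dots+j_k$, the polynomial $q_{j_1\dots j_k}$ has degree at most $b(s+1)-k$ and norm $O(H\delta^s)$.
For $k=m>b(b+1)$, a non-zero term must have $s\ge b+1\ge\beta$. Therefore
\begin{equation}\label{eq:bias}
|(I-\bar T)^mq(0)|\lesssim H\delta^\beta\lesssim h^\beta .
\end{equation}
Expanding $\bar T^k=\{I+(\bar T-I)\}^k$ also gives, for $0\le k\le m$,
\begin{equation}\label{eq:iterates}
\bar T^kq=q^{(k)}+O(h^\beta)\quad\text{on }\ball(0,(m+1-k)H),
\end{equation}
with $q^{(k)}$ a polynomial and $\|q^{(k)}\|\lesssim H$.

\emph{Step 3: combining the blocks.}
Write $\Omega_kg=(T_1^\circ\cdots T_k^\circ g)(0)$ and $\Omega_0g=g(0)$.
Each $\Omega_k$ is a random sub-probability measure on $\ball(0,kH)$.
Given the graph induced on the origin and $I_1,\dots,I_{k-1}$, each vertex in the support of $\Omega_{k-1}$ is a probe for $I_k$ and $I_0$.
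By Jensen's inequality, the second moment bounds of Step 1 thus remain valid after averaging with $\Omega_{k-1}$.

By (P1), $1-\Omega_k1$ has negligible mean.
As $0\le D\le|I_0|/\nu$, and $|I_0|$ is independent of the walks, replacing $(T_1\cdots T_kD)(0)$ by $\Omega_kD$ has negligible cost in mean square. Now
\[
\frac{\Omega_kD}{p(0)}=\Omega_k1+\Omega_kq+\Omega_ke+\frac{\Omega_k(D-p)}{p(0)} .
\]
By (P2), the last term has second moment $O(1/(nh^d))$.
By (P1), $\E(\Omega_ke)^2\le\bar T^k(e^2)(0)\lesssim h^{2\beta}$. Finally,
\[
\Omega_kq-\bar T^kq(0)=\sum_{j=1}^k\Omega_{j-1}(T_j^\circ-\bar T)\bar T^{k-j}q .
\]
By \eqref{eq:iterates} and (P3), each summand has second moment at most a constant times the right-hand side of \eqref{eq:oracle}.
Up to an error of that mean square, $\bar p_\tau/p(0)$ therefore equals
\[
\sum_{k=1}^m(-1)^{k-1}\binom mk\{1+\bar T^kq(0)\}=1-(I-\bar T)^mq(0).
\]
The bound \eqref{eq:bias} completes the proof.\qed

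\subsection{Proof of the minimax rate}\label{apx:minimax}

\emph{Upper bounds.}
If $h_*\ge C_0r$, apply Theorem~\ref{thm:oracle} with $h=h_*$, $m=\lceil\beta\rceil^2$ and $a=1/(2\beta+d)$, and note that $h_*^{2\beta}=1/(nh_*^d)\le1/\Delta$.
Otherwise $1/\Delta\lesssim h_*^{2\beta}$, and $\hat p_0$ attains $\psi_n$.
For \eqref{eq:mm2} use ${\rm Bin}(n,\hat p)$, with $\hat p$ the estimator just chosen.
If $p=p(0)\le1/2$, Pinsker's inequality bounds the squared distance by
\[
\frac{n(\hat p-p)^2}{2p(1-p)}\lesssim\Delta\Big(\frac{\hat p}p-1\Big)^2 .
\]
If $p>1/2$, then $r\gtrsim1$ and the bound is trivial.

\emph{Lower bounds.}
We use Le Cam's two-point method~\cite{Tsybakov}: if two models give graph laws at total variation distance at most $1/2$, then the minimax squared risk is at least a constant times the squared distance between their targets.
Take $\rho(s)=\frac12(1-s/r)_+^2$, and let $f_0$ be the uniform density on $\ball(0,4)$.
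The models below belong to $\mathcal M$ when $\Lambda$ is large. Within each pair, $p_0$ and $p_1$ denote the two values of $p(0)$.

For the first pair, let $w=\max\{r,h_*\}$ and $\alpha=c(nw^d)^{-1/2}\le cw^\beta$. Compare $f_0$ with
\[
f_0(y)\big[1+\alpha\chi(y/w)-\alpha'\ind\{3\le|y|\le4\}\big],
\]
where $\chi$ is the cutoff of Section~\ref{apx:oracle} and $\alpha'\lesssim\alpha w^d$ makes the total mass one.
The chi-squared divergence per feature is $O(\alpha^2w^d)=O(c^2/n)$.
For small $c$ the laws of the features, and hence of the graphs, are therefore within $1/2$.
Here $p_1/p_0=1+\alpha$, and $\alpha^2=c^2\min\{1/\Delta,h_*^{2\beta}\}$.

For the second pair, let $X$ have density $f_0(y)(1+y_1/8)$. Compare the laws of $X$ and $X-se_1$, where $e_1$ is the first unit vector and $0<s\le1$.
By symmetry of the connection kernel, $p_1/p_0=1+s/8$.
The second graph has the law of the first with the origin moved to $se_1$, which affects only the edges at the origin.
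Both $\sqrt\rho$ and $\sqrt{1-\rho}$ are $C/r$-Lipschitz.
For $s\le r$, the squared Hellinger distance between the joint laws of features and edges is thus $O(nr^ds^2/r^2)$.
The choice $s=cr/\sqrt\Delta$ gives the term $r^2/\Delta$. This proves \eqref{eq:mm1}.

In both pairs $p_1\le1/2$, $np_0\asymp\Delta$ and $n(p_1-p_0)\lesssim\sqrt\Delta$.
For $k=\lfloor np_0\rfloor$ and $p\in[p_0,p_1]$, Stirling's formula gives
\[
\frac{d}{dp}\,\mathbb P\{{\rm Bin}(n,p)>k\}=n\,\mathbb P\{{\rm Bin}(n-1,p)=k\}\gtrsim\frac n{\sqrt\Delta}.
\]
The two degree distributions are therefore at distance at least $c\sqrt\Delta\,(p_1/p_0-1)$, which proves \eqref{eq:mm2}.

For Remark~\ref{rem:degree}, take $s=1$ in the second pair.
With probability at least $e^{-C\Delta}$, none of $X_1,\dots,X_n$ lies within $r$ of $0$ or $e_1$, and then the two coupled graphs coincide.
As $p_1/p_0=9/8$, every estimator has relative MSE at least $ce^{-C\Delta}$ in one of the two models.\qed

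\subsection{Proof of the bound for arbitrary models}\label{apx:general}

The argument is a form of the entropy bound on selection bias; cf.~\cite{RZ}. All constants in this section are universal.
Given $X_i$, the degree $B_i$ is a sum of independent Bernoulli variables, and its mean is within one of $np(X_i)$.
By Bernstein's inequality,
\[
Y_i=\frac{\{B_i-np(X_i)\}^2}{B_i+np(X_i)+1}
\]
has an exponential tail with universal constants. So $\E e^{2cY_i}\le2$ for some $c>0$.
Let $\xi$ be the positive part of $\log\{(n+1)^{-1}\sum_ie^{2cY_i}\}$; then $\E e^\xi\le3$.
By the inequalities of Jensen and Cauchy--Schwarz,
\[
2c\sum_i\omega_iY_i\le2\log\sum_i\omega_ie^{cY_i}\le\xi+\log\{(n+1)\|\omega\|_2^2\}.
\]
Cauchy--Schwarz also gives $n(\hat p_\omega-p_\omega)^2\le(\hat p_\omega+p_\omega+1/n)\sum_i\omega_iY_i$, and \eqref{eq:general} follows.

For \eqref{eq:SMbetter} we may assume $\Gamma>0$.
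Iterating \eqref{eq:SMest} gives $\delta_{k+1}=(1-\Gamma)\delta_{k_0}+\Gamma\{\hat p_\omega-p(x)\}$, for a probability vector $\omega$ on $V_{k+1}$.
The annuli are disjoint, so $\Gamma^2\|\omega\|_2^2\le\sum\gamma_i^2$. Also $\|\omega\|_2\le1$.
Now use \eqref{eq:general}, the inequality $1+\log z\le z$, and $|p_\omega-p(x)|\le\max_{j\in V_{k+1}}|p(X_j)-p(x)|$.\qed

\subsection{Proof of the adaptive bound}\label{apx:adapt}

Write $p=p(0)$, and let $h_\tau=r(\tau\lfloor n/J\rfloor r^d)^{1/2}$ be the bandwidth within a group.
By Bernstein's inequality, outside a negligible event we have $B_0\asymp\Delta$ and $|\tilde p_0-p|\le s_0$.
Then $s_0^2/p^2\asymp(\log n)^{3/2}/\Delta$, and for positive grid points,
\[
t_\tau\asymp(h_\tau/r)^2,\qquad s_\tau^2/p^2\asymp(\log n)^{3/2}v_\tau,\qquad v_\tau:=\frac1{nh_\tau^d}+\frac{r^2}\Delta .
\]
These grid points lie in a deterministic set of $O(\log n)$ values, on which $h_\tau/r\to\infty$ uniformly.

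For such a value with $h_\tau\le h_*$, Theorem~\ref{thm:oracle} bounds the relative MSE in each group by $Cv_\tau\log n$.
The squared relative error of one group thus exceeds $c(\log n)^{3/2}v_\tau$ with probability $O((\log n)^{-1/2})$.
For the median this probability is at most $2^J(C/\log n)^{J/4}$, which is negligible.

Let $\tau_*$ be the largest grid point with $h_\tau\le h_*$.
Outside a negligible event, $|\tilde p_\tau-p|\le s_\tau$ for all grid points $\tau\le\tau_*$.
Since $s_\tau$ is decreasing, it follows that $\hat\tau\ge\tau_*$ and $|\tilde p_{\hat\tau}-p|\le3s_{\tau_*}$.
If $\tau_*>0$, then $h_{\tau_*}\asymp h_*\ge r$, so that $v_{\tau_*}\asymp\psi_n$.
If $\tau_*=0$, then $h_*\lesssim r(\log n)^{1/(2d)}$, so that $1/\Delta\lesssim(\log n)^{1/2}\psi_n$.
In both cases $s_{\tau_*}^2/p^2\lesssim(\log n)^2\psi_n$.\qed

\end{document}
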